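# Constrained Lower-$C^2$ Optimization via a Sampled Bundle Method with Nearly Optimal Oracle Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a lower-$C^2$ function, bounded below, under $m$ lower-$C^2$ inequality constraints. We give a penalty bundle method that draws single constraints at random for its null steps. It needs no constant of the problem and has no convexification parameter. Suppose that the iterates are bounded and that, near their cluster points, the slope of the constraint violation at infeasible points is bounded away from zero. Then, for every outcome of the draws, the penalty parameter becomes constant and all cluster points are KKT points. Under uniform Lipschitz, weak convexity and slope bounds, an $\varepsilon$-KKT point is found with an expected number of $O(m\ln^{2/3}(m+2)\,\varepsilon^{-8/3}+\varepsilon^{-4})$ evaluations of single functions, in place of the usual $O(m\varepsilon^{-4})$. Here feasibility and complementarity have tolerance $\varepsilon^2$. In sufficiently high dimension, no randomized method improves on this bound by more than the logarithmic factor, and every deterministic method needs $\Omega(m\varepsilon^{-3}+\varepsilon^{-4})$ evaluations.

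**Keywords** Nonconvex optimization · Nonsmooth optimization · Exact penalty functions · Bundle methods · Lower-$C^2$ · Oracle complexity

**Mathematics Subject Classification** 90C26 · 90C60

## 1 Introduction

A bundle method replaces a nonsmooth function by the cutting planes collected at earlier points. For a nonconvex function these planes need not lie below the graph, and Hare and Sagastizábal [1] correct them by a quadratic term whose coefficient is estimated during the run. Yang, Pang, Ma and Shen [2] combine this technique with the penalty update of Kiwiel [3] to treat lower-$C^2$ constraints. Their main result [2, Theorem 4.2] gives convergence to KKT points; its proof establishes this for the cluster points of the stability centers.

That theorem has three limitations. It assumes that the final convexification parameter is at least an unknown threshold, which the algorithm does not ensure. It needs a strengthened Slater condition, whose relaxation is left open in [2]. Finally, it gives no bound on the work.

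Later bundle methods dispense with the threshold assumption; see [4] for convex feasible sets and [5,6] for nonconvex constraints. Bounds on the work are known for subgradient and proximal point methods. Under various constraint qualifications, an approximate KKT point is reached in $O(\varepsilon^{-4})$ iterations, in some cases up to logarithms [7–10]. This order is necessary even without constraints [11,12]. However, an iteration of these methods evaluates all $m$ constraints, as does an iteration in [2]. The resulting bound is $O(m\varepsilon^{-4})$ evaluations of single functions.

In this paper we remove the three limitations and determine how the work depends on $m$.

- Theorem 4.2 shows that all cluster points of a bounded run are KKT points. No threshold assumption is made, and the Slater condition is replaced by a local slope condition that allows feasible sets with empty interior.
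- Theorem 4.3 shows that, under uniform bounds on the data, the expected number of evaluations is $O(m\ln^{2/3}(m+2)\,\varepsilon^{-8/3}+\varepsilon^{-4})$. The term of highest order in $1/\varepsilon$ does not depend on $m$.
- Theorem 5.1 shows that, in high dimension, this is optimal up to the logarithm and that deterministic methods cannot attain it.

The closest earlier work concerns the maximum of $m$ *convex* Lipschitz functions. Carmon, Jambulapati, Jin and Sidford [13] and Asi et al. [14] show that minimizing it to accuracy $\varepsilon$ costs $m\varepsilon^{-2/3}+\varepsilon^{-2}$ evaluations, up to logarithms; see also [15]. We borrow their observation that exponential weights remain valid for sampling within a small ball. If the constants of the problem and an exact penalty parameter were known, applying their solver to convexified subproblems would give our exponents with additional logarithms. Our method needs no such knowledge, terminates in each subproblem for every outcome, and has no logarithm in its second term. It also uses the level projections of [16], oracle calls at averaged points as in [17], and randomly chosen constraints as in [18].

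Our lower bounds hide the links of a chain among the constraints, as in [13,19], and use the rotation arguments of [20,21]. The new ingredient is a nonconvex objective, built from isotonic regression, that excludes approximate KKT points until almost the whole chain has been found. To our knowledge, the lower bounds $m\varepsilon^{-8/3}$ and $m\varepsilon^{-3}$ are new. The term $\varepsilon^{-4}$ is not new [11,12], but it comes from the same construction, so we include its proof.

Section 2 contains the definitions and assumptions. The method is described in Sect. 3 and analyzed in Sect. 4. Section 5 constructs the worst-case examples, and Sect. 6 concludes.

## 2 Definitions and Assumptions

The problem is

$$\min\ f(x)\qquad\text{s.t. } F_j(x)\le 0,\quad j=1,\dots,m, \tag{1}$$

where $x\in\mathbb R^n$ and $m\ge1$. We write $F:=\max_{1\le j\le m}F_j$, $F_0:=0$ and $\Lambda:=\ln(m+2)$. The norm $|\cdot|$ is Euclidean, and $B(x,R)$ is a closed ball.

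### 2.1 Lower-$C^2$ Functions and KKT Points

We denote the Clarke subdifferential by $\partial$. We use its local boundedness, its closed graph, the mean value theorem, and the inclusions for sums and finite maxima [22, Chap. 2]. A function $\psi$ is lower-$C^2$ on an open set if and only if, near each point of the set, $\psi+\frac\rho2|\cdot|^2$ is finite and convex for some $\rho$ [23, Theorem 10.33]. On such a set $\partial\psi$ equals the limiting subdifferential used in [2].

One *oracle call* returns the value and one subgradient of one of the functions $f,F_1,\dots,F_m$ at one point. The subgradient comes from an arbitrary fixed selection. A *full evaluation* at a point consists of $m+1$ calls.

**Definition 2.1** A point $x$ is an *$\varepsilon$-KKT point* of (1) if there are $\hat x\in B(x,\varepsilon)$ and $\lambda\in\mathbb R^m_+$ with

$$\operatorname{dist}\Big(0,\partial f(\hat x)+\sum_{j=1}^m\lambda_j\partial F_j(\hat x)\Big)\le\varepsilon,\qquad F(\hat x)\le\varepsilon^2,\qquad \sum_{j=1}^m\lambda_j|F_j(\hat x)|\le\varepsilon^2. \tag{2}$$

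For $\varepsilon=0$ it is a *KKT point*.

The squared tolerance follows the scaling in [8,9]. For our method, $\hat x$ will be exactly feasible and exactly complementary.

### 2.2 Assumptions

**Assumption 2.1** The functions $f,F_1,\dots,F_m$ are locally Lipschitz on $\mathbb R^n$ and lower-$C^2$ on an open set $O$. The function $f$ is bounded below.

This assumption is in force throughout. Our constraint qualification is the following.

**Definition 2.2** The *slope condition* holds at $\bar x$ if there is $\sigma>0$ such that, for all $y$ near $\bar x$,

$$F(y)>0\ \Longrightarrow\ \operatorname{dist}(0,\partial F(y))\ge\sigma. \tag{3}$$

The analysis in [2] takes place on a compact level set $L_0\subset O$ of diameter $D$, on which $F$ is convexified with parameter $\eta_F$. It assumes that some $\tilde x\in L_0$ satisfies $F(\tilde x)<-\eta_FD^2/2$. For $x\in L_0$ with $F(x)\ge0$ and $g\in\partial F(x)$, this gives

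$$\langle g,\tilde x-x\rangle\le F(\tilde x)-F(x)+\eta_FD^2/2<0 .$$

Thus $0\notin\partial F(x)$, and the closed graph property gives (3) near $x$. Near a point with $F(x)<0$, (3) is vacuous. Hence the assumption of [2] implies the slope condition on all of $L_0$.

The converse fails. The constraints $|x|^2-1\le0$ and $1-|x|^2\le0$ have no Slater point, but they satisfy the slope condition at every $x\neq0$.

**Definition 2.3** A ball $B$ is *$(L,\rho,\sigma)$-admissible* if (3) holds for all $y\in B$ and

$$|g|\le L,\qquad \psi(u)\ge\psi(y)+\langle g,u-y\rangle-\frac\rho2|u-y|^2 \tag{4}$$

for all $\psi\in\{f,F_1,\dots,F_m\}$, all $u,y\in B$ and all $g\in\partial\psi(y)$.

A point of $O$ at which the slope condition holds is the center of an admissible ball, for suitable constants.

## 3 The Method

We work with the penalty function

$$P(y;c):=f(y)+cF(y)_+=\max_{0\le j\le m}\{f(y)+cF_j(y)\}.$$

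### 3.1 Bundling with Sampled Constraints

Fix a stability center $x$, a penalty parameter $c$, a radius $R$ and a number $\mu>0$. Put $B:=B(x,R)$, $\delta:=\mu R^2$ and

$$\varphi_j(y):=f(y)+cF_j(y)-P(x;c)+2\delta,\qquad j=0,\dots,m.$$

A *descent point* is a point $y\in B$ with $\max_j\varphi_j(y)\le\delta$, that is, with $P(y;c)\le P(x;c)-\delta$.

The bundle is stored as a polyhedron $Q$, and $z$ denotes the solution of the quadratic program

$$\min\{|u-x|^2 : u\in Q\}.$$

To *cut with $j$ at $y$* means the following. We call the oracle for $f$ and $F_j$ at $y$, obtain subgradients $g^f$ and $g^j$ (with $g^0=0$), and set $g:=g^f+cg^j$. We then add to $Q$ the inequality

$$\varphi_j(y)+\langle g,u-y\rangle\le0 \tag{5}$$

in the variable $u$. If now $Q\cap B=\emptyset$, the procedure stops with a *certificate*. Otherwise $z$ is recomputed. The *depth* of the cut is the positive part of the left side of (5) at the value of $z$ before the cut.

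**Procedure B**$(x,c,R)$

**Step 0** (Initialization) Compute $P(x;c)$. Set $Q:=\mathbb R^n$, $z:=x$ and $K:=1$.

**Step 1** (Start of a round) Make a full evaluation at $z$. If $z$ is a descent point, return it. Otherwise cut at $z$ with an index maximizing $\varphi_j(z)$. Set

$$N:=\lceil K^2/\Lambda^2\rceil,\qquad \tau:=K\delta/(4\Lambda),\qquad i:=1,\qquad y_0:=x.$$

**Step 2** (Start of a block) Set $a:=z$ and define $q(u):=y_{i-1}+(u-y_{i-1})/i$. Make a full evaluation at $q(a)$. Let $\pi$ be the probability vector on $\{0,\dots,m\}$ with $\pi_j$ proportional to $\exp(i\varphi_j(q(a))/\tau)$.

**Step 3** (Sampled null steps) For $t=1,\dots,N$, do the following. Set $z_t:=z$. If $|z_t-a|>R/\sqrt K$, abandon the block and go to Step 2 with the same $i$. Otherwise draw $j$ according to $\pi$ and cut with $j$ at $q(z_t)$.

**Step 4** (Averaging) Set $y_i:=\frac1N\sum_{t=1}^Nq(z_t)$. If $i<K$, increase $i$ by one and go to Step 2.

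**Step 5** (Descent test) Make a full evaluation at $y_K$. If $y_K$ is a descent point, return it. Otherwise the round has *failed*; double $K$ and go to Step 1.

All oracle calls take place in $B$, since $B$ is convex.

**Lemma 3.1** *For every outcome of the draws, a round contains at most $2K$ blocks, and Procedure B terminates. If it stops with a certificate and (4) holds on $B$, then*

$$P(u;c)\ge P(x;c)-2\big(\mu+(1+c)\rho\big)R^2\qquad\text{for all }u\in B. \tag{6}$$

*Proof* The polyhedra are nested. If $z'$ is a later value of $z$, the projection inequality therefore gives $|z'-z|^2\le|z'-x|^2-|z-x|^2$. Hence any values $z^{(0)},z^{(1)},\dots$ of $z$, listed in order of occurrence, satisfy

$$\sum_s|z^{(s+1)}-z^{(s)}|^2\le R^2. \tag{7}$$

In an abandoned block, $z$ moves by more than $R/\sqrt K$. So fewer than $K$ blocks of a round are abandoned.

Let $\ell$ bound the norms of all possible vectors $g$ on $B$. A cut of depth $d$ that does not stop the procedure moves $z$ by at least $d/\ell$. The cut in Step 1 has depth greater than $\delta$. By (7), there are at most $(\ell R/\delta)^2+1$ rounds.

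Finally, suppose that $Q\cap B=\emptyset$. Each $u\in B$ violates some inequality (5). By (4), the corresponding index satisfies $\varphi_j(u)>-\frac12(1+c)\rho(2R)^2$, which gives (6). □

### 3.2 Algorithm

**Algorithm**

**Step 0** (Initialization) Choose any $x^{\rm in}\in\mathbb R^n$ and any positive numbers $c_0,R_0,\mu$. Set $x:=x^{\rm in}$ and $k:=0$.

**Step 1** (Serious steps) Run Procedure B$(x,c_k,R_k)$. If it returns a descent point, replace $x$ by that point and repeat this step. If it stops with a certificate, set $x^k:=x$.

**Step 2** (Penalty test) If

$$F(x^k)\le c_k\mu R_k^2, \tag{8}$$

set $c_{k+1}:=c_k$. Otherwise set $c_{k+1}:=2c_k$, and replace $x$ by $x^{\rm in}$ if $P(x^{\rm in};c_{k+1})<P(x;c_{k+1})$.

**Step 3** (Update of the radius) Set $R_{k+1}:=R_k/2$, increase $k$ by one and go to Step 1.

We call one pass through Steps 1–3 a *stage*, and the points $x^k$ the *iterates*.

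The quantity

$$V:=\frac{f(x)-\inf f}{c}+F(x)_+ , \tag{9}$$

taken at the current center and penalty parameter, is nonnegative and never increases. A serious step in stage $k$ lowers it by at least $\mu R_k^2/c_k$. Every stage is therefore finite.

The iterates are bounded if $F$ has bounded level sets, because $V$ never increases. Moreover, $P(x;c)\le P(x^{\rm in};c)$ holds at the start of every run of Procedure B. So, for a feasible starting point, all centers lie in $\{f\le f(x^{\rm in})\}$. In the setting of [2] they then lie in $L_0$, and for small $R_0$ the oracle is never called outside $O$.

## 4 Convergence Analysis

### 4.1 The Stability of the Penalty Parameter

Write $B_k:=B(x^k,R_k)$. Given $L,\rho,\sigma$, set

$$A:=4\mu+8\rho,\qquad c_*:=\max\{4L/\sigma,\ A/\mu\},\qquad R_*:=\sigma/(2A).$$

**Theorem 4.1** *If $B_k$ is $(L,\rho,\sigma)$-admissible, $c_k\ge c_*$ and $R_k<R_*$, then (8) holds.*

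*Proof* We drop the index $k$. Let $u$ minimize $F(\cdot)_++\frac\sigma2|\cdot-x|$ over $B$, and put $d:=F(x)_+-F(u)_+$. Then $|u-x|\le2d/\sigma$, so

$$P(x;c)-P(u;c)\ge cd-L|u-x|\ge cd/2 .$$

Since $c\ge1$, (6) yields $d\le AR^2$. Thus $|u-x|\le2AR^2/\sigma<R$, and $u$ is an interior point of $B$.

If $F(u)>0$, the optimality condition at $u$ gives $\operatorname{dist}(0,\partial F(u))\le\sigma/2$, contrary to (3). Hence $F(u)_+=0$, and $F(x)_+=d\le AR^2\le c\mu R^2$. □

### 4.2 Feasibility and Optimality of Cluster Points

For a number $\bar c>0$, set

$$c':=\max\{\bar c,(L+1)/\sigma\},\qquad A':=2\mu+2(1+\bar c)\rho+c'\bar c\mu .$$

**Lemma 4.1** *Suppose that $B_k$ is $(L,\rho,\sigma)$-admissible, $c_k\le\bar c$, $2A'R_k<1$ and (8) holds. Then there are a feasible point $\hat x\in B_k$ and $\lambda\in\mathbb R^m_+$ with $\sum_j\lambda_j\le c'$, $\lambda_jF_j(\hat x)=0$ for all $j$, and*

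$$\operatorname{dist}\Big(0,\partial f(\hat x)+\sum_j\lambda_j\partial F_j(\hat x)\Big)\le2A'R_k .$$

*Proof* We again drop the index $k$. By (6) and (8), every $u\in B$ satisfies

$$P(u;c')\ge P(u;c)\ge P(x;c)-2(\mu+(1+\bar c)\rho)R^2\ge P(x;c')-A'R^2 .$$

Let $\hat x$ minimize $P(\cdot\,;c')+2A'R|\cdot-x|$ over $B$. Comparison with $x$ gives $|\hat x-x|\le R/2$. Hence $\partial P(\hat x;c')$ contains a vector of norm at most $2A'R<1$.

At an infeasible point of $B$, every subgradient of $P(\cdot\,;c')$ has norm at least $c'\sigma-L\ge1$. So $\hat x$ is feasible. The sum and maximum rules now give the multipliers. □

**Theorem 4.2** *Let Assumption 2.1 hold, and fix any outcome of the draws. Suppose that the iterates lie in a compact subset of $O$ and that the slope condition holds at their cluster points. Then $c_k$ is constant for large $k$, and every cluster point of $\{x^k\}$ is a KKT point of (1).*

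*Proof* Each cluster point is the center of an admissible ball. The set of cluster points is compact, so finitely many of the concentric open balls of half the radius cover it. Since $R_k\to0$, there are constants $L,\rho,\sigma$ for which $B_k$ is admissible for all large $k$.

By Theorem 4.1, for large $k$ the penalty parameter is doubled only if $c_k<c_*$. It is therefore eventually equal to some $\bar c$, and (8) holds from then on.

Let a subsequence of iterates converge to $\bar x$. The feasible points given by Lemma 4.1 also converge to $\bar x$. Their multipliers and subgradients are bounded, and their residuals tend to zero. Passing to a further subsequence and using the closed graph property, we obtain (2) at $\bar x$ with $\varepsilon=0$. □

### 4.3 The Number of Oracle Calls

We first bound the cost of one run of Procedure B, in the notation of Sect. 3.1.

**Lemma 4.2** *Suppose that (4) holds on $B$. Let $\ell\ge\max\{(1+c)L,\mu R\}$ and $\eta\ge(1+c)\rho$, and put*

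$$G:=\ell R/\delta,\qquad K_*:=\max\big\{(28G\Lambda)^{2/3},\ (32\eta/\mu)^2\big\}.$$

*The expected number of oracle calls in Procedure B is at most an absolute constant times $mK_*+K_*^3/\Lambda^2$.*

*Proof* Consider a round with $K\ge K_*$, and condition on everything before it. We show that it fails with probability at most $(K_*/K)^{3/2}$.

Write $\varphi:=(\varphi_0,\dots,\varphi_m)$ and

$$\Psi(v):=\tau\ln\sum_{j=0}^m\exp(v_j/\tau),\qquad \Psi_i:=\Psi\big(i\varphi(y_i)\big).$$

The function $\Psi$ is convex, its gradient is a probability vector, and $\Psi(v)\ge\max_jv_j$. Also $\Psi_0\le\tau\Lambda=K\delta/4$.

Consider a draw in a block with index $i$, and write $q_t:=q(z_t)$. Let $d_{t,j}$ be the depth that the cut would have if $j$ were drawn. Its conditional mean is $\bar d_t:=\sum_j\pi_jd_{t,j}$. We have

$$(i-1)(q_t-y_{i-1})=z_t-q_t,\qquad |q_t-y_{i-1}|\le2R/i .$$

Apply (4) with $y=q_t$ and $u=y_{i-1}$, and multiply by $i-1$. For every $j$ this gives

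$$i\varphi_j(q_t)\le(i-1)\varphi_j(y_{i-1})+d_{t,j}+2\eta R^2/i. \tag{10}$$

A draw is made only when $|z_t-a|\le R/\sqrt K$. Consequently

$$\frac{i\,|\varphi_j(q_t)-\varphi_j(q(a))|}{\tau}\le\frac{\ell R}{\tau\sqrt K}=\frac{4G\Lambda}{K^{3/2}}\le\frac17 .$$

So the $j$th entry of $\nabla\Psi(i\varphi(q_t))$ is at most $\exp(2/7)\pi_j\le2\pi_j$. The gradient inequality for $\Psi$ at $i\varphi(q_t)$, together with (10), gives

$$\Psi\big(i\varphi(q_t)\big)\le\Psi_{i-1}+2\bar d_t+2\eta R^2/i. \tag{11}$$

If the block is completed, $y_i$ is the mean of the points $q_t$, and $|q_t-y_i|\le2R/i$. Averaging (4) with $y=y_i$ and $u=q_t$, we get

$$i\varphi_j(y_i)\le\frac1N\sum_{t=1}^N i\varphi_j(q_t)+2\eta R^2/i .$$

Since $\Psi$ is convex and nondecreasing in each variable, (11) implies

$$\Psi_i\le\Psi_{i-1}+\frac2N\sum_{t=1}^N\bar d_t+4\eta R^2/i .$$

Let $W$ be the sum of the numbers $\bar d_t$ over all draws of the round, including those in abandoned blocks. Suppose that the round reaches Step 5. Since $\sum_{i\le K}1/i\le2\sqrt K$ and $\sqrt K\ge32\eta/\mu$,

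$$K\max_j\varphi_j(y_K)\le\Psi_K\le\frac{K\delta}4+\frac{2W}N+8\eta R^2\sqrt K\le\frac{K\delta}2+\frac{2W}N .$$

Thus the round can fail only if $W>KN\delta/4$.

The round has at most $2KN$ draws, and whether a draw takes place is determined by the past. Hence $\mathbb EW$ equals the expected sum of the depths of the cuts actually drawn. By (7) and the Cauchy–Schwarz inequality, the cuts that do not stop the procedure contribute at most $\ell R\sqrt{2KN}$. At most one cut stops it. Since $\varphi_j(x)\le2\delta$, the depth of that cut is at most $2\delta+3\ell R\le5\ell R$. Therefore $\mathbb EW\le7\ell R\sqrt{KN}$.

By Markov's inequality, the probability of failure is at most

$$\frac{28G}{\sqrt{KN}}\le\frac{28G\Lambda}{K^{3/2}}\le\Big(\frac{K_*}K\Big)^{3/2}.$$

A round uses at most $2K+2$ full evaluations and $2KN$ draws, hence $O(mK+K^3/\Lambda^2)$ calls. Let $K_0<2K_*$ be the least power of two with $K_0\ge K_*$. Step 0 and the rounds with $K<K_0$ cost $O(mK_0+K_0^3/\Lambda^2)$ in total. The round with $K=2^sK_0$, $s\ge0$, costs at most $8^s$ times this order and is reached with probability at most $2^{-3s(s-1)/4}$. The resulting series converges. □

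**Theorem 4.3** *Let Assumption 2.1 hold, let $f(x^{\rm in})-\inf f+F(x^{\rm in})_+\le\Delta$, and suppose that every ball on which the algorithm can run Procedure B is $(L,\rho,\sigma)$-admissible. For each $\varepsilon\in(0,1)$ there is a nonrandom index $k_\varepsilon$ with the following properties.*

(i) *For every outcome, some iterate $x^k$ with $k\le k_\varepsilon$ satisfies (8), and the last such iterate is an $\varepsilon$-KKT point.*

(ii) *The expected number of oracle calls in stages $0,\dots,k_\varepsilon$ is at most*

$$C\big(m\Lambda^{2/3}\varepsilon^{-8/3}+\varepsilon^{-4}\big).$$

*The constant $C$ depends only on $L,\rho,\sigma,\Delta,c_0,R_0,\mu$, and not on $m$, $n$ or $\varepsilon$.*

*Proof* Below, $C$ denotes various constants of this kind. Let $k_1$ be the first index with $R_k<R_*$. By Theorem 4.1,

$$c_k\le\bar c:=\max\{2^{k_1}c_0,\ 2c_*\}\qquad\text{for all }k.$$

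So (8) fails in at most $b:=\lceil\log_2(\bar c/c_0)\rceil$ stages.

Let $k_2$ be the first index with $\max\{1,2A'\}R_k\le\varepsilon$, and put $k_\varepsilon:=k_2+b$. At least one of the stages $k_2,\dots,k_\varepsilon$ satisfies (8). Lemma 4.1 then proves (i).

By the monotonicity of (9), stage $k$ runs Procedure B at most $CR_k^{-2}$ times. Apply Lemma 4.2 with $\ell=\max\{(1+\bar c)L,\mu R_0\}$ and $\eta=(1+\bar c)\rho$. Then $G=\ell/(\mu R_k)\ge1$ and $K_*\le C(\Lambda/R_k)^{2/3}$. Conditionally on the past, each run therefore has expected cost at most $C(m\Lambda^{2/3}R_k^{-2/3}+R_k^{-2})$.

The expected cost of stage $k$ is thus at most $C(m\Lambda^{2/3}R_k^{-8/3}+R_k^{-4})$. Summing these geometric sequences and using $R_{k_\varepsilon}\ge\varepsilon/C$ proves (ii). □

## 5 Worst-Case Examples

We now show that the exponents in Theorem 4.3 cannot be lowered. The auxiliary notation of this section is independent of that in Sects. 3 and 4.

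### 5.1 The Construction of the Functions

Fix an integer $k\ge1$ and put

$$e:=\sqrt k/20,\qquad M:=1600k,\qquad \theta:=e^2/(4M).$$

The number $\theta$ is a small absolute constant. For $y\in\mathbb R^T$ we use the convention $y_i=1$ for $i\le0$. We consider three cases.

*Cases A and B.* Let $q:=1$ in Case A and $q:=k$ in Case B. Set

$$\kappa:=M^2/q,\qquad h(y):=\max_{1\le i\le T}\ \max_{i-q\le l\le i}(y_l-y_i).$$

*Case C.* Set

$$\kappa:=M^{3/2},\qquad h(y):=\Big(\sum_{i=1}^T(y_{i-1}-y_i)_+^2\Big)^{1/2}.$$

In all cases $T:=\kappa^2$, which is an integer, and $\nu:=e^2/(5\kappa^3)$. The function $h$ is convex, nonnegative and 2-Lipschitz, with $h(0)=1$. Define

$$\mathcal K:=\{\gamma\in\mathbb R^T:1\ge\gamma_1\ge\dots\ge\gamma_T\ge0\},\qquad (Sy)_i:=y_{i-1}.$$

The shift $S$ maps $\mathcal K$ into itself, and $h(Sy)\le h(y)$. For $\gamma\in\mathcal K$ and an integer $s\ge0$, the entries of $S^s\gamma-\gamma$ lie in $[0,1]$ and sum to at most $s$.

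**Lemma 5.1** *Let $\gamma\in\mathcal K$ and $\beta\ge\kappa/2$, and let $p$ minimize $\beta h(y)+\frac12|y-\gamma|^2$ over $\mathbb R^T$. Then $p\in\mathcal K$, $\kappa h(p)\le2M$ and $|S^kp-p|\le e$.*

*Proof* Clipping the entries of a vector to $[0,1]$ increases neither $h$ nor the distance to $\gamma$. Now let $y\in[0,1]^T$, and let $y^*$ be its nonincreasing rearrangement. The rearrangement inequality gives $|y^*-\gamma|\le|y-\gamma|$. We claim that $h(y^*)\le h(y)$.

Suppose that $l<i$ and $y^*_l>y^*_i$. Let $i'\ge1$ be the first index with $y_{i'}\le y^*_i$, and let $l'<i'$ be the last index with $y_{l'}\ge y^*_l$. Such an $l'\ge0$ exists because $y_0=1$. The entries between these two indices lie strictly between $y^*_i$ and $y^*_l$, so $i'-l'\le i-l$. This proves the claim in Cases A and B.

For Case C, take $l=i-1$. Each nontrivial interval $[y^*_i,y^*_{i-1}]$ then lies in some interval $[y_{i'},y_{i'-1}]$. The former intervals have disjoint interiors, so the sum of their squared lengths is at most $h(y)^2$. The claim follows, and uniqueness of the minimizer gives $p\in\mathcal K$.

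Let $\tilde\gamma:=\frac1M\sum_{s=0}^{M-1}S^s\gamma$. Then $\tilde\gamma\in\mathcal K$, $|\tilde\gamma-\gamma|^2\le M$ and $\tilde\gamma_{i-1}-\tilde\gamma_i\le1/M$. In each case this implies $h(\tilde\gamma)\le M/\kappa$. Comparing $p$ with $\tilde\gamma$, we get

$$h(p)\le M/\kappa+M/(2\beta)\le2M/\kappa .$$

In Cases A and B, the entries of $S^kp-p$ are at most $(k/q)h(p)\le2k/M$ and sum to at most $k$. Hence $|S^kp-p|^2\le2k^2/M\le e^2$. In Case C,

$$|S^kp-p|\le\sum_{s=0}^{k-1}h(S^sp)\le2k/\sqrt M=e. \qquad\square$$

Next we distribute the terms of $h$ among $m$ functions, using sets $I_1,\dots,I_m\subset\{1,\dots,T\}$. In Cases A and B, each $i$ belongs to exactly one of the sets, and

$$h_j(y):=\max\Big\{0,\ \max_{i\in I_j}\Big(\max_{i-q\le l\le i}y_l-y_i-5i\nu\Big)\Big\}.$$

In Case C, each $i$ belongs to at least $(1-\theta)m$ of the sets, and

$$h_j(y):=\Big(\sum_{i\in I_j}(y_{i-1}-y_i-2\nu)_+^2\Big)^{1/2}.$$

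An empty set gives $h_j=0$. The functions $h_j$ are convex and 2-Lipschitz, and

$$0\le h_j\le h,\qquad \max_jh_j\ge(1-\theta)h-e^2/\kappa. \tag{12}$$

In Case C the last inequality follows by averaging $h_j^2$ over $j$.

For the objective we use

$$\Gamma(y):=\max_{\gamma\in\mathcal K}\sum_{i=1}^T\Big[\gamma_i\big(y_i-\tfrac18\big)-\tfrac14\gamma_i^2\Big].$$

The maximizer $\gamma(y)$ is the projection of $(2y_i-\frac14)_i$ onto $\mathcal K$. So $\nabla\Gamma(y)=\gamma(y)$ is 2-Lipschitz, $|\gamma(y)|\le\kappa$, and $0\le\Gamma(y)\le\kappa|y|$. Setting a tail of $\gamma$ to zero keeps it in $\mathcal K$. Therefore

$$y_i\le\tfrac18\ \text{ for all } i>t\quad\Longrightarrow\quad\gamma_i(y)=0\ \text{ for all } i>t. \tag{13}$$

Let $U$ be a $d\times T$ matrix with orthonormal columns $u_1,\dots,u_T$. For $x\in\mathbb R^d$ put

$$g(x):=\tfrac12|x|^2-\Gamma(U^\top x),\qquad \chi(x):=8\kappa(|x|-3\kappa).$$

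We have $g>\chi$ for $|x|\le3\kappa$, and $g<\chi$ for $|x|=8\kappa$. Let $f_0:=\max\{g,\chi\}$ on $B(0,8\kappa)$ and $f_0:=\chi$ elsewhere. The function $g+\frac12|\cdot|^2$ is convex. Hence $f_0+\frac12|\cdot|^2$ is locally convex, and thus convex. Also, $f_0$ is $9\kappa$-Lipschitz, $f_0(0)=0$ and $f_0\ge-\kappa^2/2$.

The example has variables $(x,w)\in\mathbb R^d\times\mathbb R$. With

$$H_j(x):=\kappa\max\{h_j(U^\top x),\ 4(|x|-3\kappa)\},$$

it is given by

$$f(x,w):=f_0(x)+\kappa|w|,\qquad F_j(x,w):=H_j(x)-\kappa w. \tag{14}$$

The constraints are convex, and every subgradient of $F$ has last entry $-\kappa$. Thus every ball is $(10\kappa,1,\kappa)$-admissible. The point $(0,1)$ is feasible, and $f(0,1)-\inf f\le\kappa^2$. For $|x|>8\kappa$, the functions (14) depend neither on $U$ nor on the sets $I_j$.

**Lemma 5.2** *Suppose that $|x|>8\kappa$, or that $\langle u_i,x\rangle\le\frac18$ for all $i>T-k$. Then $(x,w)$ is not an $e$-KKT point of (14), for any $w$.*

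*Proof* Suppose that it is, with $(\hat x,\hat w)$ and multipliers $\lambda_j$ as in (2). Put $\bar\lambda:=\sum_j\lambda_j$ and $H:=\max_jH_j$. The last entry of the residual shows that $\bar\lambda\le1+e/\kappa\le2$, and that $\bar\lambda\ge3/4$ if $\hat w>0$. The other entries give

$$r:=v+\xi,\qquad |r|\le e,\qquad v\in\partial f_0(\hat x),\qquad \xi=\sum_j\lambda_j\xi_j,\qquad \xi_j\in\partial H_j(\hat x).$$

First suppose that $|\hat x|\ge3\kappa$. Then $\langle v,\hat x\rangle\ge2\kappa|\hat x|$, and $\langle\xi_j,\hat x\rangle\ge H_j(\hat x)-H_j(0)\ge-\kappa$. This gives $|r|\ge\kappa>e$, a contradiction.

Hence $|\hat x|<3\kappa$, and so $|x|\le8\kappa$. Put $\hat y:=U^\top\hat x$ and $\gamma:=\gamma(\hat y)$. Then $v=\nabla g(\hat x)=\hat x-U\gamma$. By (13) and the Lipschitz continuity of $\gamma(\cdot)$,

$$\sum_{i>T-k}\gamma_i^2\le4e^2. \tag{15}$$

The last two conditions in (2) give

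$$\sum_j\lambda_jH_j(\hat x)\ge\bar\lambda\kappa\hat w-e^2\ge\bar\lambda\big(H(\hat x)-e^2\big)-e^2 .$$

Let $\lambda':=\max\{\bar\lambda,3/4\}$. For all $x'$ we have

$$\lambda'H(x')\ge\lambda'\big(H(\hat x)-e^2\big)-e^2+\langle\xi,x'-\hat x\rangle .$$

If $\lambda'=\bar\lambda$, this follows from convexity. Otherwise $\hat w\le0$, so $H(\hat x)-e^2\le0\le H(x')$, and the inequality remains true when $\bar\lambda$ is raised to $\lambda'$.

Set $\beta:=(1-\theta)\lambda'\kappa\ge\kappa/2$. Take any $y'\in\mathcal K$ with $\kappa h(y')\le2M$. Then $|Uy'|\le\kappa$, and (12) gives

$$\lambda'H(Uy')\le\lambda'\kappa h(y')\le\beta h(y')+4\theta M=\beta h(y')+e^2 .$$

Using (12) also at $\hat y$, we obtain

$$\beta h(y')\ge\beta h(\hat y)+\langle\xi,Uy'-\hat x\rangle-6e^2. \tag{16}$$

Let $p$ be the point of Lemma 5.1 for these $\gamma$ and $\beta$, and put $p':=S^kp$. Both points may be used as $y'$ in (16). The optimality of $p$ gives

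$$\beta h(\hat y)\ge\beta h(p)+\langle U(\gamma-p),\hat x-Up\rangle .$$

Add this to (16) with $y'=p$, and use $\xi=r-\hat x+U\gamma$. The result is $|Up-\hat x|^2\le e|Up-\hat x|+6e^2$. Thus $|Up-\hat x|\le3e$, and $|Up'-\hat x|\le4e$.

Let $\Theta(x'):=g(x')+\beta h(U^\top x')$. The convexity of $g+\frac12|\cdot|^2$ and (16) with $y'=p'$ give

$$\Theta(Up')\ge\Theta(\hat x)-4e^2-8e^2-6e^2=\Theta(\hat x)-18e^2. \tag{17}$$

We now bound $\Theta(Up')$ from above. Define

$$E(y,\zeta):=\sum_{i=1}^T\Big[\tfrac12y_i^2-\zeta_i\big(y_i-\tfrac18\big)+\tfrac14\zeta_i^2\Big]+\beta h(y).$$

Since $p$ minimizes $E(\cdot,\gamma)$, we have $\Theta(\hat x)\ge E(\hat y,\gamma)\ge E(p,\gamma)$. Shifting both $p$ and $\gamma$ by $k$ places does not increase $h$. In the sum, it inserts $k$ terms equal to $-1/8$ and deletes the last $k$ terms, each of which is at least $-\gamma_i^2/4$. By (15),

$$\Theta(Up')\le E(S^kp,S^k\gamma)\le E(p,\gamma)-k/8+e^2\le\Theta(\hat x)-49e^2 .$$

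This contradicts (17). □

### 5.2 The Lower Bounds

An algorithm may choose the function and the point of each call in any adaptive way, and may output any point. We even let the oracle return the entire subdifferential.

Let $\mathcal P_{m,n}$ be the class of problems (1) in which every ball is $(10,1,1)$-admissible, the constraints are convex, and the given starting point is feasible with $f(x^{\rm in})-\inf f\le1$. Theorem 4.3 applies to this class.

**Theorem 5.1** *There are absolute constants $\alpha,\varepsilon_0>0$ such that the following hold for all $m\ge1$, all $\varepsilon\in(0,\varepsilon_0]$ and all $n$ sufficiently large in terms of $m$ and $\varepsilon$.*

(i) *If a randomized algorithm makes at most $\alpha(m\varepsilon^{-8/3}+\varepsilon^{-4})$ calls, then on some problem in $\mathcal P_{m,n}$ it outputs an $\varepsilon$-KKT point with probability at most $1/4$.*

(ii) *If a deterministic algorithm makes at most $\alpha(m\varepsilon^{-3}+\varepsilon^{-4})$ calls, then on some problem in $\mathcal P_{m,n}$ its output is not an $\varepsilon$-KKT point.*

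*Proof* Take $d=n-1$, and replace each function $\psi$ in (14) by $\kappa^{-2}\psi(\kappa\,\cdot)$. This gives a problem in $\mathcal P_{m,n}$, and $e$-KKT points become $(e/\kappa)$-KKT points.

The ratio $e/\kappa$ is a constant multiple of $k^{-3/2}$, $k^{-1/2}$ and $k^{-1}$ in Cases A, B and C, respectively. Choose the largest $k$ with $e/\kappa\ge\varepsilon$. Then $T':=T-k\ge T/2$ is at least an absolute constant times

$$\varepsilon^{-8/3}\ \text{ in Case A},\qquad \varepsilon^{-4}\ \text{ in Case B},\qquad \varepsilon^{-3}\ \text{ in Case C}. \tag{18}$$

It suffices to work with (14) and tolerance $e$. In Case B we take $I_1=\{1,\dots,T\}$.

The *truncation at level $t$* is obtained by replacing $u_i$ by zero for $i>t$ and each $I_j$ by $I_j\cap\{1,\dots,t\}$. Suppose that

$$|x|>8\kappa,\quad\text{or}\quad |\langle u_i,x\rangle|<\nu\ \text{ for all } i>t. \tag{19}$$

Then the following *locality properties* hold in a neighborhood of $(x,w)$.

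- The function $f$ equals its truncation at level $t$.
- The function $F_j$ equals its truncation at level $t$ if $t+1\notin I_j$, and at level $t+1$ otherwise.

Both are immediate if $|x|>8\kappa$. Otherwise the first follows from (13). For the second, consider the term with index $i\ge t+2$ in $h_j$. It is negative in Case A and zero in Case C. In Case B it is at most the term with index $t+1$ plus $4\nu-5\nu$, so it does not attain the maximum.

(i) Let the algorithm make at most $N$ calls, and choose $U$ uniformly at random. In Case A, put each $i$ into the set $I_{J_i}$, where the $J_i$ are uniform on $\{1,\dots,m\}$ and independent of each other and of $U$.

We define a simulated run with a counter $t$, initially zero. A call to $F_j$ with $t+1\in I_j$ increases the counter by one. Every call is then answered from the truncation at the current level. The simulation is stopped if the counter reaches $T'$.

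Condition on the random seed of the algorithm and on the sets $I_j$. The event that the counter equals $t$ just before a given call, and the point of that call on this event, depend only on $u_1,\dots,u_t$. Given these vectors, each $u_i$ with $i>t$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, (19) fails at that call with probability at most

$$\frac{64\kappa^2T}{(d-T)\nu^2}.$$

The same bound holds for the output. For large $d$, with probability at least $7/8$, (19) holds at all these points, of which there are at most $N+1$. On this event, locality shows that the simulated run agrees with the true run. If in addition the counter stays below $T'$, the output is not an $e$-KKT point, by Lemma 5.2.

In Case B, the counter stays below $T'$ whenever $N<T'$.

In Case A, call the period in which the counter equals $t$ a phase. Given the seed, $U$ and $J_1,\dots,J_t$, the calls in this phase follow a fixed sequence until $F_{J_{t+1}}$ is called. So the phase is completed within $s$ calls with probability at most $s/m$.

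If $T'$ phases are completed within $N$ calls, at least $T'/2$ of them take at most $2N/T'$ calls each. The expected number of such phases is at most $2N/m$. By Markov's inequality, the counter reaches $T'$ with probability at most $4N/(mT')$. This is at most $1/8$ when $N\le mT'/32$.

In either case the success probability, averaged over the random problem, is at most $1/4$. It is therefore at most $1/4$ on some fixed problem. Choosing the case with the larger bound and using (18) proves (i).

(ii) The bound of order $\varepsilon^{-4}$ follows from (i). This also settles the case $\theta m<1$. Otherwise, put $s:=\lfloor\theta m\rfloor\ge\theta m/2$ and use Case C.

Suppose that the algorithm makes $sT'$ calls, adding dummy calls if necessary. Divide them into $T'$ phases of $s$ calls. In phase $i$, answer from the truncation at level $i-1$. At the end of this phase, choose a unit vector $u_i$ orthogonal to $u_1,\dots,u_{i-1}$ and to all points $x$ queried so far. Put $i$ into $I_j$ exactly when $F_j$ was not called in this phase.

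After the last phase, choose the remaining columns of $U$ orthogonal also to all queries and to the output. Put their indices into every $I_j$. All these choices are possible if $d\ge(s+1)T+1$.

Each index belongs to at least $(1-\theta)m$ sets, as required. A call in phase $i$ satisfies (19) with $t=i-1$, and if it is a call to $F_j$, then $i\notin I_j$. By locality, all answers are those of the final problem. By Lemma 5.2, the output is not an $e$-KKT point. Together with (18), this proves (ii). □

An algorithm that always succeeds can be stopped after twice its worst-case expected number of calls, and it then succeeds with probability at least $1/2$. So part (i) also bounds the expected cost from below, and it matches Theorem 4.3 up to the factor $\Lambda^{2/3}$ in the first term.

## 6 Conclusions

We have obtained the KKT conclusion of [2] for the cluster points of a new bundle method, without a hypothesis on a convexification parameter and with a local slope condition in place of the strengthened Slater condition. As in the proof in [2], the iterates must remain in a compact set. The conclusion holds for every outcome of the random draws.

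Under uniform bounds on the data and in high dimension, the randomized complexity of finding an $\varepsilon$-KKT point is of order $m\varepsilon^{-8/3}+\varepsilon^{-4}$, up to a factor $\ln^{2/3}(m+2)$ in the first term. In particular, when $m\Lambda^{2/3}\le\varepsilon^{-4/3}$, a problem with $m$ constraints needs the same order of oracle calls as a problem with one.

The lower bounds use the tolerance $\varepsilon^2$ in (2), and we make no optimality claim for looser tolerances. We count only oracle calls and have not tested the method numerically. We also do not settle whether the logarithm can be removed or whether the deterministic lower bound is attained.
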